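# ACCELERATING GAUSSIAN DIFFUSIONS BY QUADRATIC DRIFTS

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be the centered Gaussian distribution on $\mathbb R^m$ with covariance $-D^{-1}$, where $D$ is symmetric and strictly negative-definite. We consider diffusions $dX(t)=b(X(t))\,dt+\sqrt2\,dW(t)$ that leave $\pi$ invariant and whose drift is a polynomial of degree at most $k$. For $k=1$, Hwang, Hwang-Ma and Sheu showed that the best convergence exponent is $(1/m)\operatorname{tr}D$. We prove that the infimum of the exponent in $L^2(\pi)$ is $-\infty$ if and only if $m\ge3$ and $k\ge2$. In fact, for $m\ge3$ and any $\rho>0$, some quadratic drift makes the norm of the semigroup on mean-zero functions at most $5e^{-\rho t}$ for all $t\ge0$. This drift lies in an explicit $m$-parameter family, but the proof gives no bound on the parameters. In the plane, the optimal exponent is finite for each $k$, and quadratic drifts at least double it. For $k\ge2$, the optimal planar relaxation time is of order $1/(k\|D\|)$.

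*Key words and phrases.* Nonreversible diffusion, convergence rate, polynomial drift, Ornstein–Uhlenbeck process, Nosé–Hoover chain, averaging.

## 1. Introduction.

Many diffusions share one equilibrium distribution. When a diffusion is run in order to sample from that distribution, one would like a drift that converges quickly and is also simple. We study how much speed can be obtained for a Gaussian equilibrium when simplicity is measured by polynomial degree.

Hwang, Hwang-Ma and Sheu (1993) found the optimal rate among linear drifts. They asked whether nonlinear perturbations do better, and mentioned the quadratic perturbation in two dimensions as a first difficult case. Linear drifts attaining the optimum were constructed by Lelièvre, Nier and Pavliotis (2013) and by Wu, Hwang and Chu (2014). Guillin and Monmarché (2016) and Arnold and Signorello (2022) kept the drift linear and also varied the noise covariance under a trace constraint. The best rate is then the largest eigenvalue of the inverse covariance of the equilibrium.

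The effect of a strong nonlinear drift is governed by the $H^1$ eigenfunctions of its flow; see Constantin, Kiselev, Ryzhik and Zlatoš (2008) and Franke, Hwang, Pai and Sheu (2010). Damak, Franke and Yaakoubi (2020) obtained arbitrarily fast convergence to a planar Gaussian from flows with rapidly oscillating stream lines. Feng, Li, Liu and Xu (2026) obtained arbitrarily fast convergence from rescaled cellular flows on the torus, and extended the construction to the whole space under growth conditions on the potential. Christie, Feng, Iyer and Novikov (2023) used time-dependent mixing flows on the torus. These constructions rely on increasingly fine spatial structure or on time dependence, and do not address polynomial drifts of a given degree.

Let $\pi$ have density proportional to $e^{-U(x)}$, where $U(x)=-\frac12x\cdot Dx$, and consider

$$dX(t)=b(X(t))\,dt+\sqrt2\,dW(t),\qquad b(x)=Dx+c(x).\tag{1.1}$$

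We call $b$, and also $c$, *admissible* if $c$ is a real polynomial vector field with $\operatorname{div}(ce^{-U})=0$. This equation is necessary for the invariance of $\pi$, and by Proposition 2.1 it is sufficient.

Let $P_t$ be the transition semigroup and $\|P_t\|_0$ its norm on the space $L_0^2$ of mean-zero functions in $L^2(\pi)$. We use two criteria, the convergence exponent and the relaxation time:

$$\lambda(b)=\sup\{\operatorname{Re}\zeta:\zeta\text{ is in the spectrum of the generator on }L^2_0\},$$

$$\tau(b)=\inf\{t:\|P_t\|_0\le1/2\}.$$

One always has $e^{\lambda(b)t}\le\|P_t\|_0$. Denote by $\Lambda_k(D)$ and $\tau_k(D)$ the infima of $\lambda(b)$ and $\tau(b)$ over admissible drifts of degree at most $k$, where $k\ge1$.

For $b(x)=Bx$, the exponent $\lambda(b)$ is the largest real part of an eigenvalue of $B$ [Metafune, Pallara and Priola (2002)]. The main theorem of Hwang, Hwang-Ma and Sheu (1993) therefore reads

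$$\Lambda_1(D)=\frac1m\operatorname{tr}D.\tag{1.2}$$

For $m=1$ the only admissible $c$ is zero. Our main result is that, for every $D$,

$$\Lambda_k(D)=-\infty\quad\text{if and only if}\quad m\ge3\text{ and }k\ge2.\tag{1.3}$$

Section 2 contains preliminaries. In Section 3 we treat $m=2$ and prove, for $k\ge2$,

$$-\infty<\Lambda_k(D)\le-\max\{|\operatorname{tr}D|,\ (k-1)\|D\|\},$$

$$\frac1{6(k+1)\|D\|}\le\tau_k(D)\le\frac3{(k-1)\|D\|},$$

where $\|D\|$ is the operator norm. Thus planar quadratic perturbations improve (1.2) by a factor of at least two, but only by a finite factor.

In Section 4, which is independent of Section 3, we take $m\ge3$. For every $\rho>0$ we find an admissible quadratic drift with

$$\|P_t\|_0\le5e^{-\rho t},\qquad t\ge0.$$

From any starting point, the mean and the covariance, which are the criteria of the 1993 paper, then converge with error $O(e^{-\rho t})$. This includes $D=-I$, for which linear perturbations give no improvement.

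The drift is built on the Nosé–Hoover chain of Martyna, Klein and Tuckerman (1992). We average the chain one link at a time, using the logarithm of an action as a coordinate, as Legoll, Luskin and Moeckel (2007) did for a single thermostat. We add two terms to the chain. One twists an angular variable and the other breaks the rotational symmetry. Together they force the surviving eigenfunctions of the flow to oscillate rapidly, although the field is only quadratic.

The argument uses compactness and does not estimate the coefficients needed for a given $\rho$. Such estimates remain open, as does the exact value of $\Lambda_k(D)$ in the plane.

## 2. Preliminary results for polynomial drifts.

Let $a_1\ge\dots\ge a_m>0$ be the eigenvalues of $-D$. We diagonalize $D$ by an orthogonal map and multiply the $i$th coordinate by $\sqrt{a_i}$. This preserves degrees and turns the equilibrium into the standard Gaussian measure $\gamma$. We work in these coordinates from now on, and the letter $\pi$ denotes the circle constant.

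Writing $cf$ for $c\cdot\nabla f$, the generator is

$$L_c=L_0+c,\qquad L_0=\sum_ia_i(\partial_i^2-x_i\partial_i),$$

and admissibility becomes

$$\operatorname{div}c=x\cdot c.\tag{2.1}$$

We write $P_t^c$ and $\lambda(c)$ for the corresponding semigroup and exponent. Functions may be complex valued. Put

$$\langle f,g\rangle=\int f\bar g\,d\gamma,\qquad \mathcal E(f,g)=\sum_ia_i\langle\partial_if,\partial_ig\rangle,$$

and let $H^1=\{f\in L^2(\gamma):\nabla f\in L^2(\gamma)\}$. If $\Pi_N$ is the orthogonal projection onto polynomials of degree less than $N$, the Hermite expansion gives

$$\|f-\Pi_Nf\|^2\le N^{-1}\|\nabla f\|^2.\tag{2.2}$$

In particular, $H^1$ is compactly embedded in $L^2$.

**PROPOSITION 2.1.** *For admissible $c$, the diffusion does not explode and $\gamma$ is invariant. For $s>0$, the adjoint of $(s-L_c)^{-1}$ in $L^2$ is $(s-L_{-c})^{-1}$. Every $u$ in the $L^2$ domain of $L_c$ belongs to $H^1$ and satisfies*

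$$\mathcal E(u,u)\le-\operatorname{Re}\langle L_cu,u\rangle,\tag{2.3}$$

$$-\langle L_cu,g\rangle=\mathcal E(u,g)+\langle u,cg\rangle\tag{2.4}$$

*for all smooth $g$ that are constant outside a compact set.*

PROOF. Let $f$ be smooth and bounded. Solve $(s-L_c)u_N=f$ in the ball of radius $N$ with zero boundary values, and extend $u_N$ by zero. By (2.1),

$$s\|u_N\|^2+\mathcal E(u_N,u_N)=\operatorname{Re}\langle f,u_N\rangle.$$

The function $u_N$ is the resolvent of the diffusion killed on leaving the ball, applied to $f$. It therefore converges boundedly to $u=Gf$, where $G$ is the resolvent of the diffusion killed at explosion. The convergence is also weak in $H^1$, and $u$ is continuous by interior elliptic estimates. Thus

$$s\|u\|^2+\mathcal E(u,u)\le\operatorname{Re}\langle f,u\rangle,\qquad s\langle u,g\rangle+\mathcal E(u,g)+\langle u,cg\rangle=\langle f,g\rangle$$

for $g\in C_c^\infty$. Since $|c|\in L^2$, a cutoff extends the identity to $g=1$. This gives $s\int Gf\,d\gamma=\int f\,d\gamma$.

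For $f=1$ we obtain $sG1=1$ almost everywhere, and hence everywhere. So there is no explosion. Invariance follows from uniqueness of Laplace transforms. The two displayed relations extend to $f\in L^2$ by density, which proves (2.3) and (2.4). The adjoint relation holds in each ball by integration by parts and passes to the limit. □

Define

$$\eta(c)=\inf\{\mathcal E(f,f):f\in H^1\cap L_0^2,\ \|f\|=1,\ cf=i\mu f\text{ for some }\mu\in\mathbb R\},$$

with $\inf\emptyset=\infty$. The next criterion is known. It goes back to the papers of Constantin et al. and Franke et al. cited above, and in this form it is essentially in Feng, Li, Liu and Xu (2026), Section 3.3. We include the short proof for our unbounded drifts.

**PROPOSITION 2.2.** *If $c$ is admissible and $0<\rho<\eta(c)$, then for all sufficiently large $\alpha$,*

$$\|P_t^{\alpha c}\|_0\le5e^{-\rho t},\qquad t\ge0.$$

PROOF. We use the following theorem of Wei (2021). If $L$ generates a strongly continuous contraction semigroup on a Hilbert space, then $\|e^{tL}\|\le e^{\pi/2-\Psi t}$, where

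$$\Psi=\inf\{\|(L-i\nu)f\|:\nu\in\mathbb R,\ f\in\operatorname{Dom}L,\ \|f\|=1\}.$$

Note that $e^{\pi/2}<5$. If the assertion fails, then along a sequence $\alpha\to\infty$ there are unit vectors $f_\alpha\in L_0^2$ and real $\nu_\alpha$ with $\|(L_{\alpha c}-i\nu_\alpha)f_\alpha\|<\rho$. By (2.3), $\mathcal E(f_\alpha,f_\alpha)\le\rho$. A subsequence converges in $L^2$ to a unit vector $f\in H^1\cap L^2_0$ with $\mathcal E(f,f)\le\rho$.

Dividing (2.4) by $\alpha$ gives

$$\langle f_\alpha,cg\rangle+i(\nu_\alpha/\alpha)\langle f_\alpha,g\rangle\to0,\qquad g\in C_c^\infty.$$

A choice of $g$ with $\langle f,g\rangle\ne0$ shows that $\nu_\alpha/\alpha$ has a finite limit $\mu$. Then $cf=i\mu f$, contradicting $\rho<\eta(c)$. □

Our constructions reduce to oscillators with one degree of freedom.

**LEMMA 2.1.** *Let $V$ be real analytic on an open interval $J$. Suppose that $V$ tends to $+\infty$ at both ends, that it has exactly one critical point $q_*$, and that $V'$ is bounded above or bounded below. Put*

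$$H=V(q)+y^2/2,\qquad Y=y\,\partial_q-V'(q)\,\partial_y.$$

(i) *The set $(J\times\mathbb R)\setminus\{(q_*,0)\}$ has analytic coordinates $(h,s)\in(V(q_*),\infty)\times\mathbb R/\mathbb Z$ in which*

$$H=h,\qquad Y=T(h)^{-1}\partial_s,\qquad dq\,dy=T(h)\,dh\,ds.$$

*The period $T$ is positive, analytic and unbounded.*

(ii) *Suppose that $F\ne0$ is locally square integrable, $\mu$ is real and $YF=i\mu F$ in distributions. Then $\mu=0$ and $F$ is almost everywhere a function of $H$. If $F$ depends on additional variables, the same holds with these variables as parameters.*

PROOF. For $h>V(q_*)$, the level set $H=h$ is one periodic orbit. It crosses the line $q=q_*$ transversally at $y_h=\sqrt{2(h-V(q_*))}$, so its period $T(h)$ is analytic by the implicit function theorem. Assign the coordinates $(h,s)$ to the point reached from $(q_*,y_h)$ at time $sT(h)$. The formulas in (i) follow because $Y$ is the Hamiltonian field of $H$.

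During one period, $y$ moves from $-y_h$ to $y_h$ and back. Its velocity $-V'$ is bounded on one side, so $T(h)\to\infty$ as $h\to\infty$.

For (ii), expand $F$ in a Fourier series in $s$. Its coefficients satisfy $(2\pi l/T(h)-\mu)F_l=0$. For $l\ne0$, the first factor is analytic and nonconstant, so $F_l=0$ almost everywhere. Hence $F=F_0$ and $\mu F_0=0$. □

## 3. The planar case.

In this section $m=2$. The distinguishing feature of the plane is that every admissible field has a first integral of controlled degree.

**LEMMA 3.1.** *The admissible fields of degree at most $k$ are exactly*

$$c=e^{|x|^2/2}(-\partial_2\psi,\partial_1\psi),\qquad\psi=p\,e^{-|x|^2/2},\tag{3.1}$$

*with $p$ a real polynomial of degree at most $k-1$. The correspondence between $p$ and $c$ is a linear bijection, and $c\psi=0$.*

PROOF. Put $d_i=x_i-\partial_i$. Condition (2.1) says $d_1c^{(1)}+d_2c^{(2)}=0$. The operators $d_i$ commute. The map $Q\mapsto Q(d_1,d_2)1$ is a degree-preserving bijection of polynomials, and it turns multiplication by $x_i$ into $d_i$. The solutions of $x_1Q_1+x_2Q_2=0$ are $(x_2Q,-x_1Q)$. Hence $c=(d_2p,-d_1p)$ for a unique $p$, which is (3.1). □

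**THEOREM 3.1.** *For $m=2$ and $k\ge2$,*

$$\Lambda_k(D)\le-\max\{|\operatorname{tr}D|,\ (k-1)\|D\|\}$$

*and*

$$\frac1{6(k+1)\|D\|}\le\tau_k(D)\le\frac3{(k-1)\|D\|}.$$

PROOF. Take a nonconstant $p=p(x_1)$ with only real zeros. Then (3.1) gives

$$c=(x_2p,\ p'-x_1p).$$

On each strip or half-plane where $p\ne0$, set

$$q=\int\frac{dx_1}{p},\qquad y=x_2,\qquad V=\frac{x_1^2}2-\ln|p|.$$

Then $dV/dq=x_1p-p'$, so $c$ is the field $Y$ of Lemma 2.1. As a function of $x_1$, $V$ is strictly convex and tends to infinity at both ends. The polynomial $x_1p-p'$ is bounded on at least one side on any bounded interval or half-line. So Lemma 2.1 applies. Every $H^1$ eigenfunction of $c$ has $\mu=0$, and on each of these regions it is a function of $H=-\ln|\psi|$.

First take $p=1+\varepsilon x_1$, and call the resulting quadratic field $c_\varepsilon$. We claim that

$$\liminf_{\varepsilon\downarrow0}\eta(c_\varepsilon)\ge a_1+a_2.\tag{3.2}$$

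Consider, as $\varepsilon\downarrow0$, a sequence of mean-zero unit eigenfunctions with bounded energies. They satisfy $c_\varepsilon f_\varepsilon=0$, and $c_\varepsilon\to(x_2,-x_1)$. Every $L^2$ limit point $f$ is therefore radial. Being even and of mean zero, $f$ is orthogonal to polynomials of degree less than two. By symmetry and (2.2),

$$\mathcal E(f,f)=\tfrac12(a_1+a_2)\|\nabla f\|^2\ge a_1+a_2.$$

Lower semicontinuity of the energy proves (3.2).

Next let $p$ be the Hermite polynomial of degree $k-1$, so that $p''-x_1p'=-(k-1)p$. Let $f$ be a mean-zero $H^1$ eigenfunction of $c$. On each region, $f=F(H)$, where $F$ is locally in $H^1$ on $(\min H,\infty)$ and hence continuous there. For almost every $x_2$, the function $f(\cdot,x_2)$ is continuous on $\mathbb R$.

As $x_1$ approaches a zero of $p$, we have $H\to\infty$. Hence $F(\infty)$ exists and is the value of $f$ on each boundary line of the region. Adjacent regions share a line, so $f$ has one and the same constant value $\kappa$ on all the lines $p(x_1)=0$.

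Let $\gamma_1$ be the standard Gaussian measure on $\mathbb R$. For smooth $v$ with compact support in $\{p\neq0\}$, integration by parts gives

$$\int\big(|v'|^2-(k-1)|v|^2\big)\,d\gamma_1=\int p^2\,|(v/p)'|^2\,d\gamma_1\ge0.$$

By density, the left side is nonnegative for every $v\in H^1(\gamma_1)$ that vanishes at the zeros of $p$. Applying this to $f(\cdot,x_2)-\kappa$, we get

$$\mathcal E(f,f)\ge(k-1)a_1\|f-\kappa\|^2\ge(k-1)a_1\|f\|^2.$$

So $\eta(c)\ge(k-1)\|D\|$. Together with (3.2), Proposition 2.2 and $\ln10<3$, this proves both upper bounds.

It remains to bound $\tau_k$ from below. Let $v=Qe^{-|x|^2/2}$, with $Q$ a real polynomial of degree at most $k$, and put $w=Qe^{-3|x|^2/4}$. The function $w$ is a combination of eigenfunctions of $-\Delta+\frac94|x|^2$ with eigenvalues at most $3(k+1)$. Therefore

$$\|\nabla v\|^2+\|v\|^2=\frac1{2\pi}\int\Big(|\nabla w|^2+\frac{|x|^2}4w^2\Big)dx\le3(k+1)\|v\|^2.\tag{3.3}$$

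Now let $c$ be any admissible field of degree at most $k$, with $\psi$ as in (3.1). If $c=0$, use $\psi=e^{-|x|^2/2}$ instead. Put $f=\psi-\int\psi\,d\gamma\ne0$ and $\mathcal N=-\Delta+x\cdot\nabla$. The Hermite expansion and (3.3), applied to $v=\partial_i\psi$, give

$$\|\mathcal Nf\|^2=\sum_i\big(\|\nabla\partial_i\psi\|^2+\|\partial_i\psi\|^2\big)\le3(k+1)\|\nabla f\|^2\le3(k+1)\|\mathcal Nf\|\,\|f\|.$$

Since $cf=0$, we obtain

$$\|L_cf\|=\|L_0f\|\le a_1\|\mathcal Nf\|\le3(k+1)a_1\|f\|.$$

By Itô's formula, $P_t^cf-f=\int_0^tP_s^cL_cf\,ds$. Hence $\|P_t^c\|_0\ge1-3(k+1)a_1t$, and the lower bound follows. □

A lower bound on the relaxation time does not bound the exponent, because the generator need not be normal. To show that $\Lambda_k$ is finite we study the operators

$$G_c=(1-L_c)^{-1}\quad\text{on }L_0^2.$$

By (2.2), (2.3) and $G_c^*=G_{-c}$,

$$\|G_c-\Pi_NG_c\Pi_N\|\le2(a_2N)^{-1/2}.\tag{3.4}$$

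Thus the $G_c$ are compact, and they form a relatively compact set in the operator norm.

**LEMMA 3.2.** *For every admissible planar $c$, the spectral radius of $G_c$ is positive.*

PROOF. The rank of $\Pi_N$ is $O(N^2)$, so by (3.4) the $j$th singular value of $G_c$ is $O(j^{-1/4})$. By the resolvent identity, the same holds for $(s-L_c)^{-1}$ for each $s>0$. Consequently

$$Q_s=s^3(s-L_c)^{-3}=\frac{s^3}2\int_0^\infty t^2e^{-st}P_t^c\,dt$$

is a Hilbert–Schmidt operator on $L^2$, with a nonnegative kernel $Q_s(x,x')$ relative to $\gamma$.

Suppose that $G_c$ has spectral radius zero. Then the only nonzero eigenvalue of $Q_s^2$ is the simple eigenvalue $1$. By Lidskii's theorem, the trace of a trace-class operator is the sum of its eigenvalues [Simon (2005), Chapter 3]. Hence

$$\iint Q_s(x,x')Q_s(x',x)\,d\gamma(x)\,d\gamma(x')=1\quad\text{for all }s>0.\tag{3.5}$$

Apply the interior Gaussian lower bound of Aronson (1968) to the diffusion killed on leaving the disc of radius $3$. It gives $\delta>0$ such that the transition density from $x$ to $x'$ is at least $\delta/t$ whenever $|x|,|x'|\le1$ and $|x-x'|^2\le t\le\delta$.

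Integrating over $1/s\le t\le2/s$, we find for large $s$ that $Q_s(x,x')\ge\delta's$ when $|x|,|x'|\le1$ and $|x-x'|^2\le1/s$. Here $\delta'>0$ does not depend on $s$. This symmetric set of pairs has measure of order $1/s$. So the integral in (3.5) tends to infinity, a contradiction. □

**THEOREM 3.2.** *For $m=2$ and every $k$, $\Lambda_k(D)>-\infty$.*

PROOF. Suppose that $\lambda(c_l)\to-\infty$ for admissible fields $c_l$ of degree at most $k$. The spectral radius of $G_{c_l}$ is at most $(1-\lambda(c_l))^{-1}$ and so tends to zero. Passing to a subsequence, we may assume that $G_{c_l}\to G$ in norm. A nonzero eigenvalue of the compact operator $G$ would be isolated and would persist under small perturbations. Hence $G$ has spectral radius zero. After passing to a further subsequence there are two cases.

*Case 1: the coefficients of $c_l$ converge to those of a field $c$.* Drive all the diffusions by the same Brownian motion. The limiting diffusion does not explode, so Gronwall's inequality gives almost sure convergence of the paths on bounded time intervals. Testing on bounded continuous functions shows that $G=G_c$. This contradicts Lemma 3.2.

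*Case 2: $c_l=\alpha_l\hat c_l$, where $\alpha_l\to\infty$ and $\hat c_l\to\hat c\ne0$.* Let $\psi_l$ and $\psi$ correspond to $\hat c_l$ and $\hat c$ by (3.1). Then $\psi_l\to\psi$ uniformly, with derivatives. Put

$$\mathcal I=\{g\in H^1\cap L_0^2:\hat cg=0\}.$$

This is a Hilbert space under $\mathcal E$, and it contains $\psi-\int\psi\,d\gamma\ne0$.

Fix $f\in L_0^2$. The functions $u_l=G_{c_l}f$ converge to $u=Gf$ weakly in $H^1$. Dividing (2.4) by $\alpha_l$ shows that $u\in\mathcal I$. We claim that

$$\langle u,g\rangle+\mathcal E(u,g)=\langle f,g\rangle\quad\text{for all }g\in\mathcal I.\tag{3.6}$$

Let $h\ne0$ be a regular value of $\psi$. Since $\psi$ vanishes at infinity, each component of $\{\psi=h\}$ is a Jordan curve. For small $\delta$, it lies in a closed annulus $A$ that contains no critical point and is made of one closed level curve for each value in $[h-\delta,h+\delta]$.

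Let $\chi$ be real and smooth, with $\chi'$ compactly supported in $(h-\delta,h+\delta)$. Define $g=\chi(\psi)$ and $g_l=\chi(\psi_l)$ on $A$. For large $l$, both are constant near each boundary curve. Extend them by these constants to the inside and the outside of $A$. Then $c_lg_l=0$ and $g_l\to g$ in $H^1$. By (2.4),

$$\langle u_l,g_l\rangle+\mathcal E(u_l,g_l)=\langle f,g_l\rangle.$$

In the limit we get (3.6) for $g-\int g\,d\gamma$.

These functions span a dense subspace of $\mathcal I$. Indeed, let $v\in\mathcal I$ be $\mathcal E$-orthogonal to all of them. On an annulus as above, $v=F(\psi)$. The coarea formula gives $\int F'\chi'w=0$ for a positive smooth weight $w$ and every allowed $\chi$. Thus $\nabla v=0$ almost everywhere on the annulus. The critical values of $\psi$ form a null set by Sard's theorem, and $\nabla\psi\ne0$ almost everywhere by analyticity. So countably many such annuli cover almost all of the plane, and $v=0$. This proves (3.6).

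Taking $g=Gf'$ with $f'\in L^2_0$ in (3.6) shows that $G$ is self-adjoint. Taking $f=g\in\mathcal I\setminus\{0\}$ shows that $G\ne0$. Its spectral radius is therefore positive, a contradiction. □

## 4. The optimal rate in three or more dimensions.

Let $m=n+2$ with $n\ge1$. Write the coordinates as $(x_1,x_2,y_1,\dots,y_n)$. Let $(r,\theta)$ be polar coordinates for $(x_1,x_2)$, so that $\partial_\theta=x_1\partial_{x_2}-x_2\partial_{x_1}$. For a parameter $K>0$, define

$$\begin{aligned}
C_0&=\tfrac12y_1(x_1\partial_{x_1}+x_2\partial_{x_2})+(1-\tfrac12r^2)\,\partial_{y_1},\\
C_1&=C_0+Ky_1\partial_\theta,\\
C_j&=y_{j-1}y_j\,\partial_{y_{j-1}}+(1-y_{j-1}^2)\,\partial_{y_j},\qquad2\le j\le n,\\
C_{n+1}&=x_1x_2\,\partial_{x_1}+(1-x_1^2)\,\partial_{x_2}.
\end{aligned}\tag{4.1}$$

Each field is quadratic and satisfies (2.1). Their real span $\mathcal V$ has dimension $m$ and does not depend on $K$. We shall prove that $\eta$ is unbounded on $\mathcal V$.

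We first construct the variables that survive averaging along $C_1,\dots,C_n$ in turn. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and

$$q_1=\ln(r^2/2),\qquad V_1(q)=e^q-q,\qquad\vartheta=\theta-Kq_1\in\mathbb T.$$

Given $q_j$ and $V_j$ with $j\le n$, let $I_j(h)$ be the area of $\{(q,y):V_j(q)+y^2/2\le h\}$, and let $h_j$ be the inverse function of $\ln I_j$. Define

$$q_{j+1}=\ln I_j\big(V_j(q_j)+y_j^2/2\big),\qquad V_{j+1}(q)=h_j(q)-q.\tag{4.2}$$

Thus $q_j$ depends only on $r,y_1,\dots,y_{j-1}$, and not on $K$. For $1\le j\le n+1$, put

$$\Phi_j=(\vartheta,q_j,y_j,\dots,y_n),\qquad Z_j=\mathbb T\times\mathbb R^{n+2-j}.$$

In particular $\Phi_{n+1}=(\vartheta,q_{n+1})$. Expectations with respect to $\gamma$ are denoted by $E$.

**LEMMA 4.1.** *The recursion* (4.2) *is well defined almost everywhere, and the following hold for $1\le j\le n+1$.*

(i) *$V_j$ is analytic and convex on $\mathbb R$, $V_j'>-1$, and $V_j$ satisfies the hypotheses of Lemma 2.1.*

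(ii) *There are variables $s_1,\dots,s_{j-1}$ such that $(\Phi_j,s_1,\dots,s_{j-1})$ is an analytic diffeomorphism from an open set of full measure onto $Z_j\times(\mathbb R/\mathbb Z)^{j-1}$. Under $\gamma$, all these coordinates are independent, $\vartheta$ and the $s_i$ are uniform, and $q_j$ has density proportional to $e^{-V_j}$.*

(iii) *If $j\le n$ and $\xi\in C_c^\infty(Z_j)$, then*

$$E[C_j(\xi\circ\Phi_j)\mid\Phi_j]=(Y_j\xi)\circ\Phi_j,\qquad Y_j=y_j\partial_{q_j}-V_j'(q_j)\partial_{y_j}.\tag{4.3}$$

PROOF. For $j=1$, (i) is clear, and (ii) holds on $\{r>0\}$ because $r^2/2$ is exponentially distributed. Assume (i) and (ii) for some $j\le n$. Apply Lemma 2.1 to the pair $(q_j,y_j)$, with coordinates $(h,s_j)$ and period $T_j$.

We have $I_j'=T_j>0$, so $\ln I_j$ is an increasing analytic diffeomorphism of $(\min V_j,\infty)$ onto $\mathbb R$. The function $V_j(q)+y^2/2$ is convex. By the Brunn–Minkowski inequality, $I_j^{1/2}$ is concave, and hence so is $\ln I_j$. Therefore $h_j$ is analytic and convex with $h_j'>0$. So $V_{j+1}$ is analytic and convex with $V_{j+1}'>-1$. Moreover,

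$$e^{-V_j(q_j)-y_j^2/2}\,dq_j\,dy_j=e^{-h}I_j'(h)\,dh\,ds_j=e^{-V_{j+1}(q_{j+1})}\,dq_{j+1}\,ds_j.$$

This proves (ii) for $j+1$ and shows that $e^{-V_{j+1}}$ is integrable. By convexity, $V_{j+1}$ tends to infinity at both ends. Its critical points form an interval, which is a single point by analyticity. This proves (i) for $j+1$.

For $j=1$, (iii) follows from $C_1\vartheta=0$, $C_1q_1=y_1$ and $C_1y_1=-V_1'(q_1)$. For $2\le j\le n$, the field $C_j$ annihilates $\vartheta$ and $q_{j-1}$, and

$$C_jq_j=\frac{y_{j-1}^2\,y_j}{h_{j-1}'(q_j)},\qquad C_jy_j=1-y_{j-1}^2.$$

The integral of $y^2$ over one period of an oscillator is $\oint y\,dq$, the enclosed area. Hence

$$E[y_{j-1}^2\mid\Phi_j]=\frac{I_{j-1}}{I_{j-1}'}\big(h_{j-1}(q_j)\big)=h_{j-1}'(q_j)=1+V_j'(q_j),$$

and (4.3) follows. □

We now average the last field. Write $q=q_{n+1}$ and $V=V_{n+1}$.

**LEMMA 4.2.** *For every $K>0$ outside a discrete set, there are real analytic functions $R\not\equiv0$ and $\beta$ on $\mathbb R$ such that, for $\xi\in C_c^\infty(Z_{n+1})$,*

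$$E[C_{n+1}(\xi\circ\Phi_{n+1})\mid\Phi_{n+1}]=(Y_{n+1}\xi)\circ\Phi_{n+1},$$

*where, in the coordinates $q$ and $\varphi=\vartheta+\beta(q)$,*

$$Y_{n+1}=e^{V(q)}\big(R(q)\cos\varphi\,\partial_q-R'(q)\sin\varphi\,\partial_\varphi\big).\tag{4.4}$$

PROOF. The field $C_{n+1}$ annihilates every $y_j$, and

$$C_{n+1}q_1=\sqrt2\,e^{-q_1/2}\sin\theta,\qquad C_{n+1}\theta=(r^{-1}-r)\cos\theta.\tag{4.5}$$

Thus $C_{n+1}q$ and $C_{n+1}\vartheta$ both have the form $\operatorname{Im}(we^{i\vartheta})$, with $w$ a complex valued analytic function of $(q,s_1,\dots,s_n)$. Conditioning on $\Phi_{n+1}$ is integration over the torus of the $s_i$, which preserves analyticity. So the conditional expectation is given by a field

$$Y_{n+1}=e^V\big(\operatorname{Im}(Me^{i\vartheta})\,\partial_q+\operatorname{Im}(\tilde Me^{i\vartheta})\,\partial_\vartheta\big),$$

with $M$ and $\tilde M$ analytic functions of $q\in\mathbb R$. By (2.1), $E[C_{n+1}(\xi\circ\Phi_{n+1})]=0$ for every $\xi$. Hence $e^{-V}Y_{n+1}$ is divergence-free, which means $\tilde M=iM'$.

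Next we show that $M\not\equiv0$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R)$. By Lemma 4.1(ii), $\chi(q_{n+1})$ is a smooth, compactly supported function of $(q_1,y_1,\dots,y_n)$. Let $\Gamma(q_1)$ be its Gaussian average over the $y_j$. Then $\Gamma$ is a nonzero element of $C_c^\infty(\mathbb R)$ that does not depend on $K$. By (4.5),

$$E\big[e^{-i\vartheta}\,C_{n+1}\chi(q_{n+1})\big]=\frac1{i\sqrt2}\int_{\mathbb R}e^{iKv}\,\Gamma'(v)\,e^{-v/2-V_1(v)}\,dv.$$

The right side is the Fourier transform of a nonzero function with compact support. It is therefore a nonzero entire function of $K$, and its zeros form a discrete set. The left side vanishes if $M\equiv0$. So $M\not\equiv0$ for $K$ outside this set.

For such $K$, the quotient $-M/\overline M$ extends analytically across the real zeros of $M$ and has modulus one. Write it as $e^{2i\beta}$, with $\beta$ real analytic. Then $M=iRe^{i\beta}$ with $R$ real valued and analytic. Substitution gives $Y_{n+1}q=e^VR\cos\varphi$ and $Y_{n+1}\varphi=-e^VR'\sin\varphi$. □

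The lines $\varphi=0$ and $\varphi=\pi$ are invariant under (4.4), and the field has opposite values on them. As a result, an eigenfunction that varies little in the angle has a nearly constant square. It is essential that the following estimate involves neither $R$ nor $\mu$.

**LEMMA 4.3.** *Let $Y_{n+1}$ be given by* (4.4), *with $R\not\equiv0$ real analytic. Suppose that $F\in H^1_{\rm loc}(Z_{n+1})$ and $Y_{n+1}F=i\mu F$ with $\mu$ real. Then there is a constant $\kappa$ such that, almost everywhere,*

$$|F^2-\kappa|\le2|F|\,\delta+\delta^2,\qquad\text{where }\delta(q)=\int_0^{2\pi}|\partial_\varphi F(q,\varphi)|\,d\varphi.\tag{4.6}$$

PROOF. Let $u_+$ and $u_-$ be the traces of $F$ on $\varphi=0$ and $\varphi=\pi$. Both belong to $H^{1/2}_{\rm loc}(\mathbb R)$.

Take $\chi\in C_c^\infty(\mathbb R)$, multiply the equation by $\varepsilon^{-1}\chi(q)e^{-V(q)}$, and integrate over $q\in\mathbb R$, $0<\varphi<\varepsilon$. The term containing $\sin\varphi$ is bounded by

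$$\int_0^\varepsilon\!\!\int|\chi R'\,\partial_\varphi F|\,dq\,d\varphi,$$

which tends to zero with $\varepsilon$. In the term containing $\cos\varphi$, integrate by parts in $q$. Since $F(\cdot,\varphi)\to u_+$ in $L^2_{\rm loc}$ as $\varphi\to0$, we may pass to the limit. The same argument applies at $\varphi=\pi$. We obtain, in distributions,

$$Ru_\pm'=\pm i\mu e^{-V}u_\pm.$$

On each component of $\{R\ne0\}$, it follows that $u_\pm$ is a constant multiple of $e^{\pm i\mu\Theta}$, where $\Theta$ is a real primitive of $e^{-V}/R$. A bounded interval contains only finitely many zeros of $R$. So $u_\pm$ are locally bounded, and $u_+u_-$ is locally a step function.

The local $H^{1/2}$ seminorm is given by

$$\iint\frac{|u(q)-u(q')|^2}{|q-q'|^2}\,dq\,dq'.$$

It is finite for a product of two bounded $H^{1/2}$ functions, and infinite for a step function with a nonzero jump. Hence $u_+u_-$ equals a single constant $\kappa$ on all of $\mathbb R$.

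For almost every $q$, the function $F(q,\cdot)$ is absolutely continuous and takes the values $u_\pm(q)$. Thus $|F-u_\pm|\le\delta$. The identity

$$F^2-\kappa=F(F-u_+)+u_+(F-u_-)$$

now gives (4.6). □

**THEOREM 4.1.** *Let $m\ge3$ and let $D$ be any symmetric strictly negative-definite matrix. For every $\rho>0$ there is a quadratic field $c\in\mathcal V$ such that*

$$\|P_t^c\|_0\le5e^{-\rho t}\quad\text{for all }t\ge0.\tag{4.7}$$

*In particular, $\Lambda_k(D)=-\infty$ and $\tau_k(D)=0$ for all $k\ge2$.*

PROOF. By Proposition 2.2, it suffices to show that $\eta$ is unbounded on $\mathcal V$. Suppose instead that $\eta(c)<\rho_0<\infty$ for all $c\in\mathcal V$. The set

$$\mathcal K=\{f\in H^1\cap L_0^2:\|f\|=1,\ \mathcal E(f,f)\le\rho_0\}$$

is compact in $L^2$ and does not depend on $K$.

*Step 1: averaging with $K$ fixed.* Let $\mathcal H_j$ be the closed subspace of $L^2$ consisting of functions of $\Phi_j$, and let

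$$\mathcal T_j=\{\xi\circ\Phi_j:\xi\in C_c^\infty(Z_j)\},$$

with extension by zero where $\Phi_j$ is undefined. By Lemma 4.1(ii) and its proof, $\mathcal T_j$ is dense in $\mathcal H_j$ and $\mathcal T_{j+1}\subset\mathcal T_j\subset C_c^\infty(\mathbb R^m)$. We prove the following statement by induction for $1\le j\le n+1$.

$(A_j)$ For every $c$ in the span of $C_j,\dots,C_{n+1}$, there are $f\in\mathcal K\cap\mathcal H_j$ and $\mu\in\mathbb R$ such that

$$\langle f,cg\rangle=-i\mu\langle f,g\rangle\quad\text{for all }g\in\mathcal T_j.$$

Since $\mathcal H_1=L^2$, statement $(A_1)$ follows from $\eta(c)<\rho_0$. Assume $(A_j)$ for some $j\le n$, and let $c$ lie in the span of $C_{j+1},\dots,C_{n+1}$. Applying $(A_j)$ to $C_j+\varepsilon c$ gives $f_\varepsilon\in\mathcal K\cap\mathcal H_j$ and real $\mu_\varepsilon$ with

$$\langle f_\varepsilon,C_jg\rangle+\varepsilon\langle f_\varepsilon,cg\rangle=-i\mu_\varepsilon\langle f_\varepsilon,g\rangle,\qquad g\in\mathcal T_j.\tag{4.8}$$

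Along a sequence $\varepsilon\downarrow0$, $f_\varepsilon$ converges in $L^2$ to some $f=F\circ\Phi_j\in\mathcal K\cap\mathcal H_j$. A choice of $g\in\mathcal T_j$ with $\langle f,g\rangle\ne0$ shows that $\mu_\varepsilon$ has a finite limit $\mu_0$.

The flow of $Y_j$ preserves the law of $\Phi_j$. Hence (4.3) and the limit of (4.8) give $Y_jF=i\mu_0F$ in distributions. By Lemma 2.1(ii), $F$ depends on $(q_j,y_j)$ only through $V_j(q_j)+y_j^2/2$. That is, $f\in\mathcal H_{j+1}$.

Now take $g\in\mathcal T_{j+1}$. Then $g=\xi\circ\Phi_j$ with $Y_j\xi=0$. Since $f_\varepsilon\in\mathcal H_j$, (4.3) shows that the first term of (4.8) is exactly zero. Therefore

$$\langle f_\varepsilon,cg\rangle=-i(\mu_\varepsilon/\varepsilon)\langle f_\varepsilon,g\rangle,\qquad g\in\mathcal T_{j+1}.$$

Because $f$ is a nonzero element of $\mathcal H_{j+1}$, some $g\in\mathcal T_{j+1}$ has $\langle f,g\rangle\ne0$. So $\mu_\varepsilon/\varepsilon$ also has a finite limit, and $(A_{j+1})$ follows.

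*Step 2: the last field.* Take $K$ outside the exceptional set of Lemma 4.2, and apply $(A_{n+1})$ to $C_{n+1}$. We obtain $f_K=F_K\circ\Phi_{n+1}\in\mathcal K$. The coordinates of Lemma 4.1(ii) show that $F_K\in H^1_{\rm loc}$. Since $e^{-V}Y_{n+1}$ is divergence-free, Lemma 4.2 gives $Y_{n+1}F_K=i\mu_KF_K$ for some real $\mu_K$.

When $r$ and the $y_j$ are fixed, $q_{n+1}$ is fixed and $\varphi$ differs from $\theta$ by a constant. So Lemma 4.3 gives a constant $\kappa_K$ with

$$|f_K^2-\kappa_K|\le2|f_K|\,\delta_K+\delta_K^2\quad\text{a.e.},\qquad\delta_K=\int_0^{2\pi}|\partial_\theta f_K|\,d\theta.\tag{4.9}$$

*Step 3: the limit $K\to\infty$.* The field $C_1$ annihilates $\vartheta$, $V_1(q_1)+y_1^2/2$ and $y_2,\dots,y_n$. It therefore annihilates $\Phi_{n+1}$, and $C_1f_K=0$ almost everywhere. By (4.1), this says

$$Ky_1\,\partial_\theta f_K=-C_0f_K.$$

It follows that

$$E\big[|y_1|\,\delta_K\big]=\frac{2\pi}K\,E|C_0f_K|\le\frac{2\pi}K\,\big(E|C_0|^2\big)^{1/2}\Big(\frac{\rho_0}{a_m}\Big)^{1/2}.$$

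The right side tends to zero as $K\to\infty$. We can thus choose nonexceptional values $K\to\infty$ along which $\delta_K\to0$ almost everywhere and $f_K\to f\in\mathcal K$ almost everywhere.

By (4.9), the constants $\kappa_K$ converge to $f^2$ almost everywhere. So $f^2$ is constant and $f$ takes at most two values. The gradient of an $H^1$ function vanishes almost everywhere on each level set, so $f$ is constant. This is impossible, since $f$ has mean zero and norm one. □

Theorems 3.2 and 4.1, together with (1.2) and the trivial case $m=1$, prove (1.3). We also record the consequence for a fixed starting point.

**COROLLARY 4.1.** *Let $m\ge3$, let $c$ satisfy* (4.7), *and let $X(0)=x_0$. Then, as $t\to\infty$, the mean and covariance of $X(t)$ differ from their equilibrium values by $O(e^{-\rho t})$. The same bound holds for the total variation distance to equilibrium. The constants may depend on $x_0$, $c$ and $D$.*

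PROOF. For bounded continuous $f$, the function $P_t^cf(x)$ solves a parabolic equation with smooth coefficients. The interior estimate bounds its value at $(1,x_0)$ by its $L^2$ norm on $(1/2,1)\times\{|x-x_0|<1\}$. Since $P_t^c$ is a contraction, $|P_1^cf(x_0)|\le A\|f\|$ with $A$ independent of $f$. Thus the law of $X(1)$ has a density in $L^2(\gamma)$ of norm at most $A$. By the Markov property and (4.7),

$$\Big|E_{x_0}f(X(t))-\int f\,d\gamma\Big|\le5Ae^{-\rho(t-1)}\|f\|,\qquad t\ge1,\ f\in L^2.$$

Apply this to linear functions, quadratic functions and indicators. □

**EXAMPLE.** Take $m=3$ and $D=-I$. Every admissible linear drift has exponent $-1$. Consider instead

$$b(x)=-x+\alpha\begin{pmatrix}x_3(x_1/2-Kx_2)+\varepsilon x_1x_2\\ x_3(x_2/2+Kx_1)+\varepsilon(1-x_1^2)\\ 1-(x_1^2+x_2^2)/2\end{pmatrix}.$$

Here $n=1$, and the proof of Theorem 4.1 uses the bound on $\eta$ only for the fields $C_1+\varepsilon C_2$, along a sequence $\varepsilon\downarrow0$ for each $K$ in a sequence tending to infinity. So for any given $\rho$, (4.7) holds if we choose first $K$ large and outside the discrete set of Lemma 4.2, then $\varepsilon>0$ small, and finally $\alpha$ large.
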